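# An asymptotically sharp coupling condition for the partition-based distributed extended Kalman filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Law and Yin proved local input-to-state stability of a partition-based distributed extended Kalman filter under assumptions on the covariances and gains that the filter generates. We prove stability of the same filter under an explicit condition on the model and the weights. Suppose that the Jacobians are bounded and uniformly continuous near the state trajectory, and that each isolated linearized subsystem is detectable with constant $\gamma$. The filter is then locally exponentially input-to-state stable if

$$\Big(5+\frac{\ln\gamma}{\pi}\Big)\big(b+(1+\sigma)\beta\big)<1 .$$

Here $b$ is an energy gain of the interconnection, $\beta$ is the gain of the part seen by neighboring sensors, and $\sigma^2$ bounds the innovation covariances of the isolated subsystems. For bounded degree, the constants do not depend on the number of subsystems. The result is global if only the interconnections are nonlinear and the bounds hold everywhere. Linear examples of growing dimension show that neither the logarithm nor the constant $1/\pi$ can be improved, whichever coupling term dominates.

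**Keywords:** Distributed state estimation, extended Kalman filter, input-to-state stability, coupling margin, triangular truncation

## Introduction

A plant made of many interacting units is conveniently monitored by one estimator per unit. When each estimator stores only its own state and covariance, correlations between units are discarded. One therefore needs to know how much interaction such a scheme tolerates.

Most available answers concern linear systems. In Farina and Carli [2], a partition-based Kalman filter with inflated covariances was shown to converge under a small-gain condition, for time-invariant systems with invertible diagonal blocks. In [3], a related time-varying estimator was proved stable when its modified Riccati recursion stays bounded. In Zhang et al [4], gains were designed by optimization under subsystem-level stability constraints. More recently, De Carli et al [5] treated agents with decoupled dynamics and relative measurements, and Cheng et al [6] analyzed localized ensemble filters for sufficiently weak coupling. For nonlinear networks, Gatke et al [7] gave a small-gain analysis of detectability.

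The closest work is Li et al [1], which introduced the distributed extended Kalman filter (DEKF) studied here. Unlike the design of Zeng et al [8], it also uses the measurements of neighboring subsystems. Theorem 1 of [1] gives local input-to-state stability (ISS) if the covariances stay bounded, the local closed-loop matrices are invertible, and a weak-coupling inequality holds at every step. These assumptions concern matrices computed while the filter runs. Moreover, the inequality fails whenever a subsystem has more states than the plant has sensors, even without coupling (Remark 1).

This paper leaves the filter unchanged and proceeds in three steps: 1) nonlinear stability is reduced to a linear recursion that does not involve the estimates; 2) an explicit coupling condition is shown to imply stability, with no covariance bound, invertibility or rank condition assumed (Theorem 1); 3) two case studies show that the condition is asymptotically sharp in the worst case (Theorem 2). We know of no earlier coupling margin with a matching lower bound for a filter of this kind.

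Several ideas come from earlier work. Covariance bounds for the centralized filter were derived from model properties by Song and Grizzle [9]. Energy-gain bounds for least-squares output estimates were obtained by Hassibi and Kailath [10]. Our bound on the state error uses Arveson's distance formula [11] and the logarithmic norm of triangular truncation [12–14].

## Preliminaries

### Notation

The Euclidean and spectral norms are written $|\cdot|$. A finite sequence is identified with its stacked vector, so $|\cdot|$ also denotes its $\ell^2$ norm. For $x=\mathrm{col}\{x^1,\dots,x^n\}$ we set $\|x\|=\max_i|x^i|$, and we use $\|\cdot\|$ for the induced matrix norm. The $i$th block column of $A$ is $A_{[:,i]}$.

### System description

The process consists of $n$ subsystems

$$x^i_{k+1}=f_i(x_k)+w^i_k,\qquad y^i_k=h_i(x^i_k)+v^i_k .$$

The DEKF of [1] has positive definite weights $Q_i$ and $R=\mathrm{diag}\{R_i\}$. We use the coordinates $Q_i^{-1/2}x^i$ and $R_i^{-1/2}y^i$, in which these weights are identities. The filter is

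$$\hat x^i_{k|k-1}=f_i(\hat x_{k-1|k-1}),\qquad \hat x^i_{k|k}=\hat x^i_{k|k-1}+\hat L_{i,k}\big(y_k-h(\hat x_{k|k-1})\big).$$

Its gains come from the recursion

$$\begin{aligned}
Z_{i,k}&=C_kA_{[:,i],k-1}P_{i,k-1}A_{ii,k-1}^{\mathrm T}+C_{[:,i],k},\\
S_{i,k}&=C_kA_{[:,i],k-1}P_{i,k-1}A_{[:,i],k-1}^{\mathrm T}C_k^{\mathrm T}+C_{[:,i],k}C_{[:,i],k}^{\mathrm T}+I,\\
L_{i,k}&=Z_{i,k}^{\mathrm T}S_{i,k}^{-1},\qquad
P_{i,k}=A_{ii,k-1}P_{i,k-1}A_{ii,k-1}^{\mathrm T}+I-L_{i,k}Z_{i,k}.
\end{aligned}\tag{1}$$

The filter evaluates (1) with $\hat A_k=\partial f(\hat x_{k|k})$ and $\hat C_k=\partial h(\hat x_{k|k-1})$, and we mark the results with hats. Symbols without hats are *nominal*: they use the same $P_{i,0}$ and the Jacobians $A_k=\partial f(x_k)$ and $C_k=\mathrm{diag}\{C_{i,k}\}=\partial h(x_k)$. We put $L_k=\mathrm{col}_i\{L_{i,k}\}$ and $F_k=(I-L_kC_k)A_{k-1}$.

### Problem formulation

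Let $e_k=x_k-\hat x_{k|k}$, $\delta_0=\|e_0\|$, and $\delta_k=\max\{\|w_{k-1}\|,\|v_k\|\}$ for $k\ge1$. We seek $K$, $\rho<1$ and $\bar\delta>0$ such that

$$\|e_k\|\le K\max_{0\le t\le k}\rho^{k-t}\delta_t\quad\text{for all }k,\qquad\text{whenever }\sup_t\delta_t\le\bar\delta. \tag{2}$$

This is local ISS with exponential decay and linear gain. It is global if $\bar\delta=\infty$.

## Error dynamics for the DEKF

**Assumption 1.** There are positive constants $a,c,d,p_0,r_0$ and a nondecreasing function $\mu$ with $\mu(0^+)=0$ such that:

- each subsystem influences, and is influenced by, at most $d$ subsystems, itself included;
- $|A_{ij,k}|\le a$, $|C_{i,k}|\le c$ and $p_0^{-1}I\preceq P_{i,0}\preceq p_0I$;
- $f$ and $h$ are continuously differentiable on $\|x-x_k\|\le r_0$, and each block of their Jacobians at $x$ is within $\mu(\|x-x_k\|)$ of its value at $x_k$.

The choice $d=n$ is allowed. Let $\bar A_k$ be the average of $\partial f$ on the segment from $\hat x_{k|k}$ to $x_k$. Let $\bar C_k$ be the average of $\partial h$ on the segment from $\hat x_{k|k-1}$ to $x_k$. Then

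$$e_k=(I-\hat L_k\bar C_k)(\bar A_{k-1}e_{k-1}+w_{k-1})-\hat L_kv_k. \tag{3}$$

**Proposition 1.** *Let Assumption 1 hold, and suppose that for some $\rho_0\in(0,1)$ the nominal matrices satisfy*

$$P_{i,k}\preceq\bar pI,\qquad \|F_k\cdots F_{t+1}\|\le K_0\rho_0^{k-t}\quad(k\ge t\ge0). \tag{4}$$

*Then (2) holds, with constants depending only on $\bar p,K_0,\rho_0$ and the data of Assumption 1.*

**Proof.** Constants in $O(\cdot)$ depend only on these quantities. By the Joseph formula, $P_{i,t}$ is the least matrix of the form $J(L)P_{i,t-1}J(L)^{\mathrm T}+V(L)$, and it is attained at $L=L_{i,t}$. Here

$$J(L)=A_{ii,t-1}-LC_tA_{[:,i],t-1},\qquad V(L)=(I-LC_{[:,i],t})(I-LC_{[:,i],t})^{\mathrm T}+LL^{\mathrm T}.$$

The identity $\lambda=(I-LC_{[:,i],t})^{\mathrm T}\lambda+C_{[:,i],t}^{\mathrm T}L^{\mathrm T}\lambda$ gives $V(L)\succeq(1+c^2)^{-1}I$.

Fix $\epsilon\in(0,1)$ and $r_1\le r_0$ with $\eta=\mu(r_1)\le\epsilon$. Suppose that

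$$\|e_{t-1}\|\le r_1,\qquad\|x_t-\hat x_{t|t-1}\|\le r_1\qquad(1\le t\le k). \tag{5}$$

We claim that, if $r_1$ is small enough in terms of $\epsilon$, then

$$(1+\epsilon)^{-1}P_{i,t}\preceq\hat P_{i,t}\preceq(1+\epsilon)P_{i,t}\qquad(t\le k).$$

If this holds at $t-1$, both gains at $t$ are $O(1)$, because $S_{i,t},\hat S_{i,t}\succeq I$. Inserting $L_{i,t}$ in the hatted Joseph formula gives

$$\hat P_{i,t}\preceq(1+\epsilon)P_{i,t}-\epsilon V(L_{i,t})+O(\eta)I .$$

This proves the upper bound when $\eta/\epsilon$ is small. Exchanging the two recursions proves the lower bound.

Each block row of either gain has at most $d$ nonzero blocks, so (1) now gives $\|\hat L_t-L_t\|=O(\epsilon)$. By (3), for $1\le t\le k$,

$$e_t=F_te_{t-1}+u_t,\qquad\|u_t\|\le K_1(\epsilon\|e_{t-1}\|+\delta_t),$$

where $K_1\ge1$ does not depend on $\epsilon$.

Choose $\rho=(1+\rho_0)/2$, $K=2K_0K_1/(\rho-\rho_0)$ and $\epsilon=1/K$. Put $\bar\delta=r_1/(d(a+1)K+1)$, $u_0=e_0$ and $\delta_k^*=\max_{t\le k}\rho^{k-t}\delta_t$. If the bound in (2) holds before time $k$, then (5) holds and $\|u_t\|\le2K_1\rho^{t-1-k}\delta_k^*$. Hence

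$$\|e_k\|\le K_0\sum_{t=0}^k\rho_0^{k-t}\|u_t\|\le K\delta_k^*,$$

which closes the induction. $\square$

**Remark 1.** Write $F_k=F_d+F_o$ with $F_d$ the block-diagonal part, and $P_k=\mathrm{diag}\{P_{i,k}\}$. Assumption 4 of [1] reads

$$F_o^{\mathrm T}P_k^{-1}F_o+F_o^{\mathrm T}P_k^{-1}F_d+F_d^{\mathrm T}P_k^{-1}F_o\prec\tfrac12\Upsilon_k. \tag{6}$$

Here $\Upsilon_k$ is block diagonal, $F_d^{\mathrm T}P_k^{-1}F_d\preceq P_{k-1}^{-1}-\Upsilon_k$, and the $i$th block of $\Upsilon_k$ has rank at most $\operatorname{rank}L_{i,k}$.

The Joseph formula also gives $F_d^{\mathrm T}P_k^{-1}F_d\preceq(1-\alpha)P_{k-1}^{-1}$ with $\alpha=1/(\bar p(1+c^2))$. Averaging the two bounds and adding (6) yields $F_k^{\mathrm T}P_k^{-1}F_k\preceq(1-\alpha/2)P_{k-1}^{-1}$. Thus the assumptions of [1], imposed on the nominal matrices, are a special case of (4).

They are a restrictive case. The diagonal blocks on the left of (6) are positive semidefinite, so (6) forces every $L_{i,k}$ to have full row rank. The wastewater plant of [1] has 56 sensors, so (6) excludes every partition that keeps its 80 settler states together.

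## Stability analysis

We now derive (4) from the model. For a block matrix $Y=[Y_{kt}]$, let $Y^{r,s}$ be the corner formed by the rows $k\ge r$ and the columns $t\le s$.

**Lemma 1** (Arveson [11]). *For every $T\times T$ block matrix $Y$ there is a matrix $X$ that agrees with $Y$ on and below the block diagonal and satisfies $|X|=\max_s|Y^{s,s}|$.*

**Lemma 2.** *Let $Y$ be a finite block lower triangular matrix and $T\ge1$ an integer. If $|Y^{r,s}|\le h\,2^{-\lfloor(r-s)/T\rfloor}$ for all $s\le r$, then $|Y|\le h(3.2+\pi^{-1}\ln T)$.*

**Proof.** Group the indices into consecutive intervals of length $T$, padding with zeros. The $j$th subdiagonal of the grouped matrix has norm at most $2^{1-j}h$ for $j\ge1$. These subdiagonals contribute at most $2h$ in total.

Let $Y_0$ be a diagonal block of the grouped matrix. By Lemma 1, it is the lower triangular part of some $X$ with $|X|\le h$. We estimate this truncation by a classical averaging argument (compare [13, 14]).

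Let $z$ range over the roots of $z^T=-1$. Since $2/(1-z^{-1})=\sum_{q=0}^{T-1}z^{-q}$, the average of $z^j/(1-z^{-1})$ is $1/2$ for $0\le j<T$ and $-1/2$ for $-T<j<0$. Therefore

$$Y_0=\frac12X+\frac1T\sum_z\frac{[z^{k-t}X_{kt}]}{1-z^{-1}} .$$

Each numerator has norm $|X|$. The denominators have moduli $2\sin\phi_j$, where $\phi_j=(2j-1)\pi/(2T)$. Using $1/\sin\phi\le1/\phi+1/(\pi-\phi)$, we get

$$|Y_0|\le h\Big(\frac12+\frac2\pi\sum_{j=1}^T\frac1{2j-1}\Big)\le h\Big(\frac12+\frac2\pi+\frac{\ln T}\pi\Big).$$

Adding $2h$ proves the lemma. $\square$

For a sequence $\xi$ in the state space of subsystem $i$, define the full-information cost of the isolated subsystem with zero data:

$$\mathcal E_{i,k}(\xi)=\xi_0^{\mathrm T}P_{i,0}^{-1}\xi_0+\sum_{t=1}^k\big(|\xi_t-A_{ii,t-1}\xi_{t-1}|^2+|C_{i,t}\xi_t|^2\big).$$

**Assumption 2.** There are $\gamma,\sigma\ge1$ such that, for all $i$ and $\xi$,

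$$\sum_{t=0}^k|\xi_t|^2\le\gamma^2\mathcal E_{i,k}(\xi)\quad(k\ge0),\qquad |C_{i,k}\xi_k|^2\le(1-\sigma^{-2})\,\mathcal E_{i,k}(\xi)\quad(k\ge1).$$

The first inequality expresses uniform detectability. It holds whenever some causal estimator of the isolated linearized subsystem has energy gain $\gamma$, as one sees by choosing noise that cancels the output. The second follows from the first with $\sigma^2=1+c^2(1+a^2\gamma^2)$, but a smaller $\sigma$ may be available.

**Definition 1.** For a matrix sequence $N=(N_t)$, let $[N]_i$ be the least nonnegative constant such that

$$\sum_{t=0}^k|N_t\xi_t|^2\le[N]_i^2\,\mathcal E_{i,k}(\xi)\qquad\text{for all }k,\xi .$$

With $E_{li,t}=C_{l,t+1}A_{li,t}$, set

$$b=\max_i\sum_{j\ne i}[A_{ij}]_j,\qquad\beta=\max_i\sum_{l\ne i}[E_{li}]_i,$$

$$\ell=5+\frac{\ln\gamma}\pi,\qquad\kappa=\ell\big(b+(1+\sigma)\beta\big).$$

One always has $[N]_i\le\gamma\sup_t|N_t|$. The gain can be much smaller when $N$ acts on accurately measured states.

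To analyze one local filter, fix $i$, drop it from the notation, and write $D_k=A_{ii,k}$. Recursion (1) is the Kalman filter for the model

$$z_0=P_0^{1/2}\chi_0,\qquad z_k=D_{k-1}z_{k-1}+\omega_k,\qquad
o_k=\begin{bmatrix}C_kz_k+v_k\\ \mathrm{col}_{l\ne i}\{E_{l,k-1}z_{k-1}+g_k^l\}\end{bmatrix},\tag{7}$$

with independent standard Gaussian inputs $\chi_0$ and $\chi_k=(\omega_k,v_k,g_k)$, $k\ge1$. Its error starts at $e_0=z_0$ and obeys

$$\begin{aligned}
e_k&=D_{k-1}e_{k-1}+\omega_k-L_k\nu_k,\\
\nu_k^\circ&=C_k(D_{k-1}e_{k-1}+\omega_k)+v_k,\qquad \nu_k^l=E_{l,k-1}e_{k-1}+g_k^l ,
\end{aligned}\tag{8}$$

where the innovation $\nu_k$ stacks $\nu_k^\circ$ and the $\nu_k^l$.

**Proposition 2.** *Let Assumption 2 hold, and let the matrices $E_{l,k}$ in (7) be arbitrary. Then $P_k\preceq\gamma^2I$. Moreover, on every finite horizon, for every deterministic input to (8) and every $N$,*

$$|(N_ke_k)_k|\le\ell[N]\,\zeta,\qquad|\nu^\circ|\le\sigma\zeta,\qquad\text{where }\ \zeta=|(\chi_0,\omega,v)|+\ell\sum_{l\ne i}[E_l]\,|g^l| .$$

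**Proof.** *Step 1: projections.* Fix the horizon $\bar k$, let $\chi=(\chi_0,\dots,\chi_{\bar k})$, and write $z_t=X_t\chi$. Let $\Pi_k$ be the orthogonal projection onto $\{\chi:o_1=\dots=o_k=0\}$, with $\Pi_0=I$. The projections $\Delta_k=\Pi_k-\Pi_{k+1}$ have mutually orthogonal ranges.

For Gaussian $\chi$, the conditional mean given $o_1,\dots,o_k$ is $(I-\Pi_k)\chi$. This gives three facts about linear maps, valid for every input:

- $e_k=\mathcal T_k\chi$ and $P_k=\mathcal T_k\mathcal T_k^{\mathrm T}$, where $\mathcal T_k=X_k\Pi_k$;
- $\Delta_k\chi$ is a linear function of $\nu_{k+1}$;
- $\nu_{k+1}^\circ$ is the value of $C_{k+1}z_{k+1}+v_{k+1}$ at the input $\Pi_k\chi$, and hence also at $\Delta_k\chi$.

If $\chi$ lies in the range of $\Pi_k$, then $C_tz_t=-v_t$ for $1\le t\le k$, so $\mathcal E_k(z)\le\sum_{t\le k}|\chi_t|^2$. Consequently,

$$\big|\mathrm{col}_{t\le k}\{N_tX_t\Pi_k\}\big|\le[N]. \tag{9}$$

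Taking $N=I$ gives $P_k\preceq\gamma^2I$.

For the same $\chi$, Assumption 2 gives $|C_{k+1}z_{k+1}|^2\le(\sigma^2-1)(|\chi|^2-|v_{k+1}|^2)$. By Cauchy–Schwarz, $|C_{k+1}z_{k+1}+v_{k+1}|\le\sigma|\chi|$. For a general input we conclude that $|\nu_{k+1}^\circ|\le\sigma|\Delta_k\chi|$, and so

$$|\nu^\circ|\le\sigma|\chi|. \tag{10}$$

*Step 2: the filter forgets in $O(\gamma)$ steps.* Let $\Phi_{k,t}$ be the transition matrix of (8). The single input $(\omega_t,v_t)=(u,-C_tu)$ produces $e_t=u$ and $e_k=\Phi_{k,t}u$. In particular, $\mathcal T_t$ is onto and $P_t\succ0$.

Fix $k$ and a vector $\lambda$. Put $\chi=\mathcal T_k^{\mathrm T}\lambda$, $\lambda_t=\Phi_{k,t}^{\mathrm T}\lambda$ and $W_t=\lambda_t^{\mathrm T}P_t\lambda_t$. The part of $\chi$ up to time $t$ is $\mathcal T_t^{\mathrm T}\lambda_t$. Thus $W_t=\sum_{s\le t}|\chi_s|^2$ is nondecreasing, and $W_k=|\chi|^2$.

Since $\chi$ lies in the range of $\Pi_k$, we have $z_t=\mathcal T_t\chi=P_t\lambda_t$ and $C_tz_t=-v_t$ for $1\le t\le k$. Pairing $\chi$ with the single input above gives $\lambda_t=\omega_t-C_t^{\mathrm T}v_t$. Hence

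$$W_t=\lambda_t^{\mathrm T}z_t=\omega_t^{\mathrm T}z_t+|v_t|^2\qquad(1\le t\le k).$$

Summing and using (9) with $N=I$, we obtain $\sum_{t=0}^kW_t\le(\gamma+1)W_k$.

Let $T=\lceil4\gamma\rceil+3\le8\gamma$. For $k\ge T$, monotonicity gives $W_{k-T}\le W_k/4$. As $k$ and $\lambda$ were arbitrary,

$$|P_k^{-1/2}\Phi_{k,t}P_t^{1/2}|\le\theta_{k-t},\qquad\theta_j:=2^{-\lfloor j/T\rfloor}.$$

Now let $\chi$ be any input that vanishes after time $s$, and let $r\ge s$. The input $\chi'=\mathcal T_r^{\mathrm T}P_r^{-1}e_r$ vanishes after time $r$ and produces the same $e_r$. It therefore produces the same $e_k$ and $\nu_{k+1}$ for all $k\ge r$. Its norm satisfies

$$|\chi'|=|P_r^{-1/2}e_r|\le\theta_{r-s}|P_s^{-1/2}\mathcal T_s\chi|\le\theta_{r-s}|\Pi_s\chi|. \tag{11}$$

For this $T$, the factor $3.2+\pi^{-1}\ln T$ in Lemma 2 is at most $\ell-1$.

*Step 3: the gain from all inputs.* Decompose

$$N_t\mathcal T_t=N_tX_t\Pi_{\bar k}+\sum_{k=t}^{\bar k-1}N_tX_t\Delta_k .$$

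Stacked over $t$, the first term has norm at most $[N]$ by (9). By orthogonality of the $\Delta_k$, the second has the same norm as the lower triangular matrix with blocks $Y_{kt}=\Delta_kX_t^{\mathrm T}N_t^{\mathrm T}$, $t\le k$.

To bound $Y^{r,s}$, take any vectors $\lambda_0,\dots,\lambda_s$ and let $\chi=\sum_{t\le s}X_t^{\mathrm T}N_t^{\mathrm T}\lambda_t$. This input vanishes after time $s$, and $|\Pi_s\chi|\le[N]|\lambda|$ by (9). For $k\ge r$ we have $\Delta_k\chi=\Delta_k\chi'$, since the innovations agree. Thus (11) gives $|Y^{r,s}|\le[N]\theta_{r-s}$. Lemma 2 yields $|Y|\le(\ell-1)[N]$, so every input satisfies

$$|(N_ke_k)_k|\le\ell[N]\,|\chi|. \tag{12}$$

*Step 4: the gain from a neighbor's sensor.* Let $\chi$ consist of $g^l$ alone, and let it vanish after time $s$. Every $\tilde\chi$ in the range of $\Pi_s$ has $\tilde g_t^l=-E_{l,t-1}X_{t-1}\tilde\chi$ for $1\le t\le s$. Pairing with $\chi$ and using (9) gives $|\Pi_s\chi|\le[E_l]|g^l|$.

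By (8), the maps $g^l\mapsto(N_ke_k)_k$ and $g^l\mapsto(\nu_{k+1}^\circ)_k$ are lower triangular. Apply (12) and (10) to the input $\chi'$ of (11). The corners of the two maps then have norms at most $\ell[N][E_l]\theta_{r-s}$ and $\sigma[E_l]\theta_{r-s}$. By Lemma 2, the maps have norms at most $\ell^2[N][E_l]$ and $\ell\sigma[E_l]$.

Finally, use (10) and (12) for $(\chi_0,\omega,v)$, use these bounds for each $g^l$, and add the responses. $\square$

**Proposition 3.** *Let Assumption 2 and the bounds on $C_{i,k}$ and $P_{i,0}$ in Assumption 1 hold. If $\kappa<1$, then (4) holds with constants depending only on $\gamma,\kappa,c,p_0$. This remains true if the matrices $E_{li,k}$, which define the gains through (7) and enter $\beta$, are chosen independently of the off-diagonal blocks of $A_k$.*

**Proof.** Proposition 2 gives $\bar p=\gamma^2$. On a finite horizon, consider $e_k=F_ke_{k-1}+u_k$ with $e_0=u_0$, and let $\nu_k=C_kA_{k-1}e_{k-1}$. The component $e^i$ solves (8), with own innovation $\nu^i$, for the inputs

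$$\omega_k=u_k^i+\sum_{j\ne i}A_{ij,k-1}e_{k-1}^j,\qquad v_k=-C_{i,k}u_k^i,\qquad g_k^l=\nu_k^l-E_{li,k-1}e_{k-1}^i .$$

Let $\zeta$ be the maximum over $i$ of the quantity in Proposition 2. Write $|u|_*=\max_i|u^i|$ and $c_1=\max\{p_0,1+c^2\}^{1/2}$. Since $\ell\beta<1$, Proposition 2 gives, for every $i$,

$$|(\chi_0,\omega,v)|\le c_1|u|_*+\ell b\zeta,\qquad|g^l|\le(\sigma+\ell[E_{li}]_i)\zeta\le(1+\sigma)\zeta .$$

Hence $\zeta\le c_1|u|_*+\kappa\zeta$. Taking $N=I$ in Proposition 2, we get

$$|e|_*\le K_*|u|_*,\qquad K_*=\frac{c_1\ell\gamma}{1-\kappa}.$$

Let $e$ be a free solution started at time $t$ and extended by zero before $t$. Put $\rho_0=1-1/(2K_*)$. The sequence $\tilde e_k=\rho_0^{t-k}e_k$ solves the forced recursion with $u_t=e_t$ and $u_k=(1-\rho_0)\tilde e_k$ for $k>t$. Therefore $|\tilde e|_*\le K_*\|e_t\|+\frac12|\tilde e|_*$, which proves (4) with $K_0=2K_*$. $\square$

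**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*

$$\kappa=\Big(5+\frac{\ln\gamma}\pi\Big)\big(b+(1+\sigma)\beta\big)<1. \tag{13}$$

1. *The DEKF satisfies (2). The constants depend only on $\gamma$, $\kappa$ and the data of Assumption 1, and not otherwise on the number or dimensions of the subsystems.*
2. *Suppose also that each $h_i$ is linear and $f_i(x)=A_{ii}x^i+\varphi_i(x)$. Here $\varphi_i$ is continuously differentiable, does not depend on $x^i$, and has Jacobian blocks bounded by $a$ everywhere. If (13) holds with each $[A_{ij}]_j$ and $[E_{li}]_i$ replaced by its supremum over all sequences of linearization points, then (2) holds with $\bar\delta=\infty$.*

**Proof.** Part 1 follows from Propositions 3 and 1.

For part 2, fix a run of the filter. We have $\bar C_k=\hat C_k=C$, and both $\bar A_k$ and $\hat A_k$ have diagonal blocks $A_{ii}$. Since $[\cdot]_j$ is a seminorm, the averaged blocks $\bar A_{ij}$ obey the assumed bounds. Apply Proposition 3 with $\bar A_k$ in place of $A_k$ and with $E_{li,k}=C_l\hat A_{li,k}$. It shows that $\hat P_{i,k}\preceq\gamma^2I$ and that the products of the matrices $(I-\hat L_kC)\bar A_{k-1}$ decay exponentially, uniformly over runs. The gains are bounded by (1). Variation of constants in (3) now gives (2) without any smallness condition. $\square$

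**Remark 2.** The condition $b<1$ is a small-gain test for detectability of the whole process, in the spirit of [7]. Indeed, let $\mathcal E'_{i,k}$ be the cost $\mathcal E_{i,k}$ with the interconnection included in its residuals. The triangle inequality gives

$$(1-b)\max_i\mathcal E_{i,k}^{1/2}\le\max_i(\mathcal E'_{i,k})^{1/2}.$$

Detectability can fail at $b=1$: take two unmeasured scalar states with pole $1-1/\gamma$ and mutual coupling $1/\gamma$. Thus, when $\beta=0$, the DEKF is within the factor $\ell$ of the worst-case limit for any estimator.

**Remark 3.** Acyclic processes satisfying Assumptions 1 and 2 admit coupling of any strength. Number the subsystems so that $j$ influences $i\ne j$ only if $j<i$, and multiply $(Q_i,R_i,P_{i,0})$ by $s^{2i}$. This preserves $\gamma$ and $\sigma$ and makes $b,\beta=O(1/s)$, so (13) holds for large $s$.

**Remark 4.** With $E_{li}=0$, the same proofs cover the variant in which each filter uses only its own sensors, as in [8]. The condition is then $\ell b<1$.

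## Sharpness of the condition

**Theorem 2.** *For every $\epsilon>0$ there are arbitrarily large $\gamma$ and detectable linear time-invariant processes with two subsystems that satisfy Assumptions 1 and 2 with $\kappa<1+\epsilon$, and for which the DEKF is not ISS, even locally. The process can be chosen with $\beta=0$, or with $\ell b<\epsilon$.*

In particular, $\ell$ cannot be replaced in (13) by $c'\ln\gamma+c''$ with $c'<1/\pi$. The dimension of the subsystems in these examples grows with $\gamma$. The rest of this section proves the theorem.

### The common subsystem

Let $H=\sum_{j=1}^m1/j$ and $M=H^2\sqrt m$. Asymptotic statements refer to $m\to\infty$. The subsystem has states $p^0,\dots,p^{m+2},q$, output $p^{m+2}$, and $P_0=I$. Its matrix $D$ is the nilpotent delay line

$$p^0_{t+1}=0,\qquad p^1_{t+1}=Mp^0_t,\qquad p^{j+1}_{t+1}=p^j_t\ \ (1\le j\le m+1),\qquad q_{t+1}=M\sum_{j=1}^m\frac{p^j_t}{m+1-j}.$$

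Take a sequence on $[0,k]$ with $\mathcal E_k\le1$. Extend it by zero to negative times, so that initial values count as residuals. Then $|p^0|\le1$. For $j\ge1$ we have $p^j_t=Mp^0_{t-j}+r^j_t$, where $r^j$ is a sum of $j$ delayed residual sequences and $|r^j|\le\sqrt j$. The $p$-coordinates therefore have total norm $O(M\sqrt m)=o(M^2)$. Also,

$$q_t=M^2\sum_{j=1}^m\frac{p^0_{t-1-j}}{m+1-j}+\tilde q_t,\qquad|\tilde q|=O(MH\sqrt m)=o(M^2). \tag{14}$$

Since $|p^{m+2}|\le1$, the part of $p^0$ up to time $k-m-2$ has norm $O(\sqrt m/M)$. It contributes $O(MH\sqrt m)$ to $|q|$.

For the remaining part, write $t=k-r$ and $t-1-j=k-m-2+s$, with $r\ge0$ and $s\ge1$. The coefficient in (14) is then $1/(r+s)$ or zero. By Hilbert's inequality [15], the matrix $[1/(r+s)]_{r\ge0,s\ge1}$ has norm at most $\pi$. This part therefore contributes at most $\pi M^2$.

Finally, $p_k^{m+2}$ is a combination of distinct residuals, with at most one coefficient $M$ and at most $m+2$ coefficients $1$. Assumption 2 thus holds with

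$$\gamma=(\pi+o(1))M^2,\qquad\sigma^2=M^2+m+3,\qquad\ell\gamma=(1+o(1))M^2H. \tag{15}$$

We also need an independence property of the Gaussian model (7). Give the label $s$ to the noise entering $p^j$ at time $s+j$, for each $j$. Then $p_k^{m+2}$ and the subsystem's own outputs up to time $k$ involve only labels $s\le k-m-2$. The other coordinates of $z_k$ involve only larger labels and the noise entering $q$. They are therefore independent of $p_k^{m+2}$ and of these outputs.

Fix $\alpha\in(1,1+\epsilon)$. We couple two copies of the subsystem in two ways. In both, $b\to0$, so the process is detectable for large $m$ by Remark 2.

### Case study I: coupling into an unmeasured state

Add $\tau q_t$ of each copy to $p^0_{t+1}$ of the other, with $\tau=\alpha/(M^2H)$. Then $\beta=0$ and $b\le\tau\gamma$, so $\kappa\le\alpha+o(1)$ by (15).

By the independence property, each local gain corrects only $p^{m+2}$, which drives no other state. The errors in the remaining coordinates evolve in open loop. They have a solution proportional to $\lambda^t$, equal in the two copies, whenever

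$$\tau M^2\sum_{j=1}^m\frac{\lambda^{-j-2}}{m+1-j}=1 .$$

The left side equals $\alpha>1$ at $\lambda=1$ and tends to zero as $\lambda\to\infty$. There is thus a root $\lambda>1$, and the filter diverges without noise from arbitrarily small initial errors.

### Case study II: coupling into a measured state

Now add $\tau q_t$ of each copy to $p^{m+2}_{t+1}$ of the other, with $\tau=\alpha/(M^3H)$. Then $b=\beta\le\tau\gamma$, so $\ell b\to0$ and $\kappa\le\alpha+o(1)$.

Let $B$ be the coupling block and $C$ the local output matrix, and put $A_-=D-B$. Since $DB=B^2=0$, we have $A_-^r=A_-D^{r-1}$, so $A_-$ is nilpotent. Let $L_k^\circ$ and $L_k'$ be the local gains on the subsystem's own innovation and on its neighbor's. Errors with $e^2=-e^1$ evolve by

$$F_k^-=\big(I-(L_k^\circ-L_k')C\big)A_- .$$

The rank-one determinant formula gives

$$\det(I-F_k^-)=1+\psi^{\mathrm T}(L_k^\circ-L_k'),\qquad\psi^{\mathrm T}=\sum_{r\ge1}CA_-^r. \tag{16}$$

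In the model (7), put $U=\psi^{\mathrm T}z_k$. Following each coordinate along the delay line shows that

$$U=c_0Mp_k^0+\sum_{j=1}^{m+1}c_jp_k^j-\tau q_k,\qquad|c_j-1|\le\tau MH=\alpha/M^2 .$$

The $p_k^j$ are independent, so $q_k$ has standard deviation $O(M^2)$ and $U$ has standard deviation $O(M\sqrt m)$. Since the measurement noise has identity covariance, the gains satisfy

$$\psi^{\mathrm T}L_k^\circ=\operatorname{Cov}(U,p_k^{m+2}\mid o_1,\dots,o_k),\qquad\psi^{\mathrm T}L_k'=\tau\operatorname{Cov}(U,q_{k-1}\mid o_1,\dots,o_k).$$

First condition only on the subsystem's own outputs. As $U$ is independent of them, its covariances keep their unconditional values. The first is zero. For $k\ge2m+8$, the second is

$$M\sum_{j=1}^{m-1}\frac{c_{j+2}(M^2+j)}{m+1-j}+O(\tau M^4)=(1+o(1))M^3H .$$

Under this conditioning, $p_k^{m+2}$ has variance at most one.

Next include the neighbor's outputs. By (14), the map from $(\chi_0,\omega)$ to $q$ has norm $O(M^2H)$. The precision matrix of $(\chi_0,\omega)$, which is at least $I$, therefore increases by at most $O(\tau^2M^4H^2)I=O(M^{-2})I$. Each covariance changes by at most $O(M^{-2})$ times the product of the two previous conditional standard deviations. Uniformly in $k\ge2m+8$, we obtain

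$$\psi^{\mathrm T}L_k^\circ=O(\sqrt m/M)=o(1),\qquad\psi^{\mathrm T}L_k'=\alpha+o(1).$$

With state $(z_k,z_{k-1})$, the model (7) is stable and time-invariant, so its Kalman gains converge as $k\to\infty$ [16]. By (16), the limit $F_\infty^-$ satisfies $\det(I-F_\infty^-)=1-\alpha+o(1)<0$ for large $m$. It therefore has a real eigenvalue larger than one.

The disturbance $(w_{t-1},v_t)=(u,-C_tu)$ adds $u$ to $e_t$. By linearity, local ISS would bound all products $F_k\cdots F_{t+1}$ uniformly. Letting $t\to\infty$ with $k-t$ fixed would then bound all powers of $F_\infty^-$, a contradiction. This proves Theorem 2. $\square$

In this example the plant is stable, and by Remark 4 so is the filter that ignores its neighbor's sensor. The instability comes from using the neighbor's measurement.

## Conclusions

Under Assumptions 1 and 2, condition (13) guarantees local exponential ISS of the unmodified DEKF, without the covariance, invertibility and rank requirements of [1]. Compared with the small-gain test $b<1$ for detectability, the condition contains a factor $\pi^{-1}\ln\gamma+O(1)$ and a term $(1+\sigma)\beta$ caused by the neighbors' measurements. Both are needed in the worst case, and the leading constant is exact.

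Condition (13) need not be necessary for an individual process, and it is not claimed to cover every instance of (6). Proposition 1 contains both criteria. Whether the logarithm is needed for subsystems of fixed dimension is not settled here.

## Literature Cited

1. Li X, Law AWK, Yin X. Partition-based distributed extended Kalman filter for large-scale nonlinear processes with application to chemical and wastewater treatment processes. arXiv:2404.06738, 2024.
2. Farina M, Carli R. Partition-based distributed Kalman filter with plug and play features. arXiv:1507.06820, 2015.
3. Stability analysis of distributed estimators for large-scale interconnected systems: time-varying and time-invariant cases. arXiv:2411.06380, 2024.
4. Zhang Y, Chen B, Yu L, Ho DWC. Distributed estimation for interconnected systems with arbitrary coupling structures. arXiv:2206.00221, 2022.
5. De Carli N, Bastianello N, Dimarogonas DV. ADMM-based distributed Kalman-like observer with applications to cooperative localization. arXiv:2604.21608, 2026.
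6. Cheng X, Sanz-Alonso D, Waniorek N. Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927, 2026.
7. Gatke C, Schiller JD, Müller MA. Small-gain analysis of exponential incremental input/output-to-state stability for large-scale distributed systems. arXiv:2604.07081, 2026.
8. Zeng J, Liu J, Zou T, Yuan D. Distributed extended Kalman filtering for wastewater treatment processes. *Ind Eng Chem Res.* 2016;55.
9. Song Y, Grizzle JW. The extended Kalman filter as a local asymptotic observer for discrete-time nonlinear systems. *J Math Syst Estim Control.* 1995;5.
10. Hassibi B, Kailath T. $H^\infty$ bounds for least-squares estimators. *IEEE Trans Autom Control.* 2001;46.
11. Arveson W. Interpolation problems in nest algebras. *J Funct Anal.* 1975;20.
12. Kwapień S, Pełczyński A. The main triangle projection in matrix spaces and its applications. *Studia Math.* 1970;34.
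13. Angelos JR, Cowen CC, Narayan SK. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.* 1992;170.
14. Mathias R. The Hadamard operator norm of a circulant and applications. *SIAM J Matrix Anal Appl.* 1993;14.
15. Hardy GH, Littlewood JE, Pólya G. *Inequalities*, Chapter IX. Cambridge University Press; 1952.
16. Anderson BDO, Moore JB. *Optimal Filtering*, Chapter 4. Prentice-Hall; 1979.
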